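\documentclass[pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\bp}{\bar\psi}

\begin{document}

\title{Discrete synaptic events select a universal rhythm in sparse inhibitory networks of large in-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the amplitude, waveform and period of the global oscillations of a sparse inhibitory network of quadratic integrate-and-fire neurons, asymptotically for large in-degree $K$. The drive and the pulse amplitude are arbitrary fixed positive numbers, and the initial potentials are independent with an exponential upper tail. Every population burst after the first delivers $(16c_*/\pi+o(1))(\log K\log\log K)^2$ pulses per neuron. The constant $c_*$ and the waveform come from a parameter-free equation, $(Uq')'=-1/q$. We prove this law for all times for the shot-noise mean field of Goldobin, di Volo and Torcini. We also prove it for the deterministic network in the limit of infinite size, with no Poisson assumption. There it holds for all times if the currents have a spread between $\exp(-K^{1/400})$ and $1/K$, and for $K^{1/400}$ bursts if the neurons are identical.
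\end{abstract}

\maketitle

\paragraph{Introduction.}

A population can keep precise time although none of its members does. Brain rhythms are often carried by inhibitory neurons that fire irregularly and skip most cycles \cite{bw}. The classical theory of this oscillatory irregular regime \cite{bh} makes two approximations. It takes the input of a neuron to be Poissonian, and then replaces this shot noise by Gaussian noise. For sparse networks of quadratic integrate-and-fire (QIF) neurons with instantaneous synapses, the regime was found in simulations \cite{mw,dt} and studied with both approximations in \cite{chaos}.

Goldobin, di Volo and Torcini \cite{gdt} removed the second approximation. They introduced a complete mean field (CMF) that retains the discrete pulses, and located its Hopf bifurcations numerically. Later work added a weakly nonlinear analysis \cite{pre} and an approximate low-dimensional reduction \cite{low}. Rigorous results such as \cite{ctv} concern mean-field equations of stochastic neurons near a bifurcation.

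These works leave two questions. What is the fully developed oscillation, far from its onset? And does a network without noise really follow the CMF? The second question is not a formality. A superposition of independent spike trains need not be Poissonian \cite{lindner}, and quenched and annealed networks can behave differently \cite{upt}.

Here we answer both questions for large in-degree, at any fixed drive and pulse amplitude. We first construct the thermodynamic limit and state the result. We then show that a sequence of well-formed bursts makes the input nearly Poissonian, and that such an input produces another well-formed burst.

The proof uses several classical ideas. A QIF neuron with shot noise is the Riccati form of the random Schr\"odinger equation of Frisch and Lloyd \cite{fl}, and its rare spikes are analogous to Lifshitz-tail states \cite{ct}. We also use Wegner's averaging argument \cite{wegner}, the invariance of Cauchy laws \cite{letac} that underlies the Lorentzian ansatz \cite{mpr}, and the tree structure of diluted networks \cite{dgz,lrw}.

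\paragraph{The network.}

We consider $N$ neurons,
\begin{equation}\label{net}
\dot V_i=V_i^2+I_i-g\sum_{j}\epsilon_{ji}\sum_n\delta(t-t_j^{(n)}).
\end{equation}
A neuron spikes when it reaches $+\infty$, and restarts from $-\infty$. Each neuron chooses $K$ presynaptic neurons uniformly at random. The currents $I_i$ are uniform on $[I,I+\Delta]$ with $0\le\Delta\le1/K$. The case $\Delta=0$ is the model of \cite{gdt}. The potentials $V_i(0)$ have a density $p$ such that $p(v)e^{\gamma v}$ has a positive finite limit as $v\to+\infty$, for some $\gamma>0$. All these choices are independent, and the evolution is deterministic.

We fix $I,g>0$ and $p$, and put $T=\pi/\sqrt I$. The current of a generic neuron is denoted by $E$. Its spikes are at least $T_E=\pi/\sqrt E=T+O(1/K)$ apart. Averages are written $\langle\cdot\rangle$. In all proofs we set $g=1$ by the rescaling $V\to V/g$, $t\to gt$.

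\begin{lemma}\label{tree}
As $N\to\infty$ at fixed $K$, the spike train of a neuron converges in law. The limiting train is the output of a neuron driven by $K$ independent copies of that train, independent also of the neuron's own $E$ and $V(0)$. For a bounded interval $J$, the number of spikes per neuron in $J$ converges in probability to $\Lambda(J)/K$, the mean count of the limiting train.
\end{lemma}

\begin{proof}
Work on a bounded time interval. If $n(t)$ counts the incoming pulses, the spikes are the zeros of $\psi$, where $V=-\psi'/\psi$ and
\[
\psi'=\phi+n\psi,\qquad \phi'=-n\phi-(n^2+E)\psi .
\]
This system makes sense for any bounded measurable $n$. Under a variation $\delta n$ one has $(\psi\,\delta\phi-\phi\,\delta\psi)'=-(\psi^2)'\delta n$. A zero $s$ therefore moves by $-\phi(s)^{-2}\int_0^s(\psi^2)'\delta n$, and $|(\psi^2)'(\sigma)|\le C(s-\sigma)\phi(s)^2$.

Let $e_i(t)$ be the $L^1(0,t)$ distance between the spike counting functions of neuron $i$ in two evolutions that share its $E$ and $V(0)$. Interpolating linearly between the two inputs gives $e_i(t)\le C\sum_j\epsilon_{ji}\int_0^te_j$. By iteration, the influence of neurons at graph distance $d$ is at most $C(CKt)^d/d!$. So the dynamics on the infinite $K$-ary tree is well defined. The depth-$d$ input neighbourhoods of two given neurons are disjoint trees with probability tending to one. This gives convergence in law and asymptotic pairwise independence. Finally, $\Lambda$ has no atoms, because $V(0)$ has a density and is independent of the input.
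\end{proof}

\paragraph{Mean-field description.}

The measure $\Lambda(dt)=K\nu(t)\,dt$ is the intensity of the incoming pulses, where $\nu$ is the population rate. Given $\Lambda$, we call \emph{surrogate} a neuron with $E$ and $V(0)$ distributed as above, driven by an independent Poisson process $\xi$ of intensity $\Lambda$. The CMF is the closure
\begin{equation}\label{cmf}
\Lambda(J)=K\,\langle\text{number of spikes of the surrogate in }J\rangle .
\end{equation}
For $\Delta=0$ this is the probabilistic form of the continuity equation of \cite{gdt},
\[
\partial_tP+\partial_V[(V^2+I)P]=K\nu(t)\,[P(V+g,t)-P(V,t)],\qquad \nu=\lim_{V\to\infty}V^2P .
\]

\paragraph{The oscillatory irregular regime.}

Put
\[
L=\log K,\qquad \ell=\log L,\qquad \Theta=\frac{16}{\pi}L^2\ell^2 .
\]
Define $q(U)$, regular at $U=0$, and then $U(s)$, by
\begin{equation}\label{ode}
\frac{d}{dU}\Big(U\frac{dq}{dU}\Big)=-\frac1q,\quad q(0)=1;\qquad
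\frac{dU}{ds}=Uq(U)^2,\quad U(s)\sim e^s\ \ (s\to-\infty).
\end{equation}
The function $U$ increases from $0$ to the first zero $c_*$ of $q$. Numerically $c_*\approx0.71$.

\begin{theorem}
Let $\Lambda$ be either
\begin{itemize}
\item[(A)] any solution of the CMF \eqref{cmf}, with $0\le\Delta\le1/K$, or
\item[(B)] the measure of Lemma \ref{tree} for the network \eqref{net}, with $\exp(-K^{1/400})\le\Delta\le1/K$.
\end{itemize}
For $K\ge K_0(I,g,p)$ there are times $b_0<b_1<\cdots$ with the following properties. Here $o(1)\to0$ as $K\to\infty$, uniformly in $j\ge1$ and in $\Delta$.
\begin{itemize}
\item[(i)] Period: $\displaystyle b_{j+1}-b_j=T+(1+o(1))\frac{\pi}{16\,g\,L\ell^2}$.
\item[(ii)] Amplitude and waveform: uniformly for $-T/2\le t\le3T/4$,
\[
\Lambda(b_j-T/2,\,b_j+t]=\Theta\,[\,U(g\Theta t)+o(1)\,].
\]
\end{itemize}
In case (B), moreover:
\begin{itemize}
\item[(iii)] Equation \eqref{cmf} holds with error $O(K^{-1/2})$ on every interval of length at most $2T$.
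\item[(iv)] Let cycle $j$ be $(c_j,c_{j+1}]$, where $c_j=b_j-L^{-1.95}/g$. The spike count of a neuron over at most $K$ consecutive cycles has variance at least $1-o(1)$ times its mean.
\end{itemize}
For the network with smaller $\Delta$, including $\Delta=0$, statements (i)--(iii) hold up to burst number $K^{1/400}$.
\end{theorem}

At a fixed large $K$, in cases (A) and (B), the bursts thus recur forever. Each involves only a fraction $(c_*+o(1))\Theta/K$ of the neurons.

The mechanism is as follows. Every burst, whatever its shape, leaves a tail $K\nu\simeq1/(2t^2\log\Theta t)$. A pulse received at time $t$ in this tail delays the next spike by $t^2$. The next burst is fired by the rare neurons that received unusually few tail pulses, and their large deviations fix $\Theta$. The error made in one cycle is not passed on to the next, so an induction can run for all times.

\paragraph{Regular bursts.}

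We use the scales
\[
r=\Theta^{-1/2},\quad y=L/\Theta,\quad t_0=L^{-1.95},\quad t_1=L^{-1.9},\quad t_2=L^{-0.95},\quad t_3=L^{-0.8},\quad \eta=L^{-3.4}.
\]
Note that $r\ell=\sqrt\pi/(4L)$ and $y=O(r/\ell)$. We set $\theta_0=L^2/\gamma$ and $\theta_j=\Theta$ for $j\ge1$. A quantity is \emph{negligible} if it is $O(e^{-L^{3/2}})$.

The \emph{schedule} $a(t)$ of a neuron is the time at which it would next fire if no more pulses arrived. It never decreases. The \emph{age} is $u=t-a+T_E$, so that $V=-\sqrt E\cot(\sqrt E\,u)$. Put $d=\min(u,T_E-u)$. A pulse raises $a$ by an amount that is small only if $d$ is small, and then
\begin{equation}\label{kick}
a^+=a+d^2(1+O(d)),\qquad \partial a^+/\partial a=1\mp2d+O(d^2),
\end{equation}
with the upper sign if $d=u$. The lifted phase is $\operatorname{arccot}(-V)$ plus $\pi$ times the number of past spikes. It is increasing in its initial value, and decreases when pulses are added.

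Measure time from a burst $b_j$, and call $Y=a-T_E=t-u$ the \emph{offset}. A neuron is \emph{fresh} (the event $\Fr$) if $|Y(t_1)|\le t_1$. It is a \emph{stray} if it is not fresh and $Y(t_3)\le5y$. With $s_k$ the pulse times, put
\[
\Sigma=\Theta\sum_{r/\sqrt\ell<s_k\le r\ell}s_k^2 .
\]
By \eqref{kick}, these pulses raise the offset of a fresh neuron by $(1+o(1))\Sigma/\Theta$, as long as that offset stays $O(y)$.

Given $\delta>0$, we call burst $j$ \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] $|b_j-b_{j-1}-T-y|\le y/50$, or $|b_0L/\gamma-1|\le1/50$ if $j=0$. Also $\Lambda[b_j-t_0,b_j]\ge L^{1.98}$.
\item[(R2)] For $t_1\le t\le t_2$, the mass $\Lambda(b_j+t,b_j+(1+\delta)t]$ is within a factor $1\pm\delta$ of
\begin{equation}\label{tail}
\int_t^{(1+\delta)t}\frac{ds}{2s^2\log(\theta_js)} .
\end{equation}
\item[(R3)] $\Lambda(b_j+t_2,b_j+t_3]\le L^{0.96}$ and $\Lambda(b_{j-1}+t_3,b_j+t_3]\le L^{2.1}$. For $j=0$ the last interval starts at time $0$.
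\item[(R4)] For the surrogate, $K\PP(\Fr^c)\le L^{2.1}$ and $K\PP(\text{stray})\le L^{0.9}$.
\end{itemize}

In the range of (R2) one has $\Lambda(t,2t]\asymp1/(t\ell)$. Suppose that $\delta\to0$ as $K\to\infty$. In the variable $s=t/r$, the measure $\Lambda/L$ then converges to $\varpi(ds)=2\pi^{-1/2}s^{-2}ds$. For Poisson input and $\beta>0$ this gives
\[
L^{-1}\log\langle e^{-\beta\Sigma}\rangle\to-\int_0^\infty(1-e^{-\beta s^2})\,\varpi(ds)=-2\sqrt\beta .
\]
Under the law tilted by $e^{-\beta\Sigma}$, the variable $\Sigma/L$ has mean $\beta^{-1/2}+o(1)$ and variance $O(1/L)$. Chernoff's bound and the matching change of measure therefore give
\begin{equation}\label{ld}
L^{-1}\log\PP(\Sigma\le zL)\to-1/z,\qquad\text{uniformly for }\tfrac12\le z\le12 .
\end{equation}
We now fix $\delta$ so small that, for large $K$, (R2) implies \eqref{ld} with error at most $10^{-3}$.

\paragraph{Network versus CMF.}

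Suppose that bursts $0,\dots,j$ are regular, where $j\ge-1$. The \emph{horizon} is $b_j+T+1.04y$, or $1.04\gamma/L$ if $j=-1$. If in addition a time $b_{j+1}$ satisfies (R1), the horizon is $b_{j+1}+T/2$. Cycle $-1$ is $[0,c_0]$, and the last cycle is taken to end at the horizon.

\begin{lemma}\label{comp}
In case (B), \eqref{cmf} holds with error $O(K^{-1/2})$ on intervals of length at most $2T$ before the horizon. For smaller $\Delta$ the same is true if $j\le2K^{1/400}$.
\end{lemma}

\begin{proof}
Put $m=\lceil K^{1/300}\rceil$, $n_0=2m\lceil L\rceil+2$ and $H=L^{1.5}$. The \emph{history} of cycle $i$ consists of cycles $i-n_0,\dots,i$. For $i<n_0$ it starts at time $0$.

Call a cycle \emph{deficient} if $\Sigma\le1.08L$. Cycle $-1$ is deficient if $a(0)\le1.08\gamma/L$. A last cycle that ends at $b_{j+1}+T/2$ is never deficient. For Poisson input these events are independent, and each has probability at most $K^{-0.92}$.

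For both kinds of input, Chernoff's bound gives two facts about any history, outside a negligible event. Each core $[c_k,b_k]$ contains at least $L^{1.98}/2$ pulses. Each cycle, except possibly the last two, contains at most $L^3$ pulses. We assume both in Steps 1 and 2.

\emph{Step 1: spikes need deficient cycles.} Call a neuron \emph{safe} at $c_k$ if $V(c_k)\le H$. It then stays below $2H$ in the core. It also reaches $V\le-1/t_0$ there, since otherwise the drift would add at most $2/t_0$ while the pulses subtract at least $L^{1.98}/2$. So its offset after the core is at least $-2t_0$, and it is fresh.

If the cycle is not deficient, the offset then exceeds $1.06y$. The neuron does not fire in the cycle, and $V(c_{k+1})\le H/2$. If the cycle is deficient, the neuron fires at most once, and its lifted phase at $c_{k+1}$ exceeds the safe bound by at most $\pi$. Cycle $-1$ behaves in the same way. By monotonicity of the lifted phase, from a safe state or from time $0$ onward,
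\begin{equation}\label{count}
\text{number of spikes}\le\text{number of deficient cycles}.
\end{equation}

\emph{Step 2: the past is forgotten.} This step is needed only for $i\ge n_0$, and it is the only place where $\Delta>0$ is used. Fix the input and a time $c$ that ends a cycle with at most $L^3$ pulses. Let $V_+(E)$ be the value at $c$ of a solution prescribed at least one cycle earlier. Let $V_-(E)$ be the value at $c$ of a solution prescribed at a later time. The prescribed values do not depend on $E$. We claim that, over the choice of $E$,
\begin{equation}\label{weg}
\PP(|V_+-V_-|\le\zeta)\le CL^3\zeta/\Delta .
\end{equation}

For complex $E$ one has $(|\psi|^2\operatorname{Im}V)'=|\psi|^2\operatorname{Im}E$. So the real meromorphic function $w=V_+-V_-$ preserves the upper half-plane. Apply Poisson's formula to $e^{\mathrm ikw}$, $k>0$. It shows that if $E$ has the Cauchy law with pole $I+\mathrm i$, then $w(E)$ has the Cauchy law with pole $w(I+\mathrm i)$. On $[c-L^{-3}/10,c]$ the forward solution $\psi$ differs from an affine function by at most $\sup|\psi|/9$. Hence $\operatorname{Im}w(I+\mathrm i)\ge|\psi(c)|^{-2}\int^c|\psi|^2\ge L^{-3}/C$. The true density of $E$ is at most $2\pi/\Delta$ times the Cauchy density, and \eqref{weg} follows.

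Now let $[c,c']$ consist of $m$ cycles that are not deficient. A value $V\ge2L^3$ at the start of a cycle forces a spike within time $L^{-3}$. By time reversal, $V\le-2L^3$ at its end forces a spike just before. So each cycle acts by a M\"obius map that sends $[-\infty,H]$ into $[-2L^3,H/2]$.

In the Hilbert metric $|\log[(H-v)/(H-v')]|$ this image has diameter $D\le\log(5L^{1.5})$. By Birkhoff's theorem \cite{birkhoff}, the map contracts the metric by $\tanh(D/4)\le1-1/L$. After $m$ cycles the image $[v_1,v_2]$ thus has length at most $\zeta/L^3$, where $\zeta=e^{-m/(2L)}$.

The initial values that are not safe at $c'$ form an interval $(w_1,w_2)\subset(H,2L^3)$, whose ends are sent to $H$ and $\infty$. Invariance of the cross-ratio gives
\[
w_2-w_1=(w_1-H)\,\frac{v_2-v_1}{H-v_2}\le\zeta .
\]
Apply \eqref{weg} with $V_-=w_1$. Since $L^3\zeta/\Delta$ is negligible, the neuron is safe at $c'$ outside a negligible event.

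Define the \emph{reference} neuron for cycle $i$ to have the same $E$ and the same input, and to start from $V=0$ at $c_{i-n_0}$. For $i<n_0$ it is the neuron itself. Suppose that $2m$ consecutive cycles among $i-n_0+1,\dots,i-2$ are not deficient. Outside a negligible event, both neurons are safe after the first $m$ of them, and are within $\zeta$ of each other after the next $m$. Their later spike counts up to a time $s$ differ only if the backward solution with $V(s)=\infty$ lies between them. By \eqref{weg}, their counts in any given interval of cycle $i$ agree outside a negligible event.

\emph{Step 3: Poisson comparison.} Suppose that, for all cycles $i\le k$ in a union $\mathcal W$ of at most $3n_0$ cycles, the limiting train satisfies
\begin{equation}\label{pair}
\PP(\text{a spike in }i)\le K^{-0.91},\qquad \PP(\text{a spike in $i$ and another in }k)\le K^{-1.83}.
\end{equation}
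Let $\Lambda_1$ be the intensity of the pulses from those input trains that fire exactly once in $\mathcal W$. On $\mathcal W$ we have $\|\Lambda_1\|\le K^{0.1}$ and $\|\Lambda-\Lambda_1\|\le K^{-0.8}$. Let $Q$ be the Poisson law of intensity $\Lambda_1$. On configurations of $n$ points, the law of these pulses has density
\[
K^{-n}(K)_n\,(1-\|\Lambda_1\|/K)^{K-n}e^{\|\Lambda_1\|}
\]
with respect to $Q$, where $(K)_n$ is the falling factorial. This is $1+O(K^{-0.7})$ for $n\le K^{0.15}$, and larger $n$ have negligible probability. Given these pulses, all other trains are silent with probability $1-O(K^{-0.8})$. The Poisson input of intensity $\Lambda$ has a decomposition with the same two properties.

Call an event $D$ decreasing if it is preserved by removing pulses. Up to negligible terms, both input laws give every event at least $1-CK^{-0.7}$ times its $Q$-probability. They give every decreasing event at most $1+CK^{-0.7}$ times its $Q$-probability. Applying this to $B$, $D\setminus B$ and $D$, we obtain
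\begin{equation}\label{poi}
|\PP_{\rm net}(B)-\PP_{\rm Poi}(B)|\le K^{-0.6}\,\PP_{\rm Poi}(D)+\text{negligible}\qquad(B\subset D,\ D\text{ decreasing}).
\end{equation}
The events may also depend on $E$ and $V(0)$, on which we can condition.

\emph{Step 4: conclusion.} We prove \eqref{pair} by induction on the successive horizons. The pulses that decide deficiency all arrive before the previous horizon, so \eqref{poi} applies to deficiency events.

For $i\ge n_0$, split cycles $i-n_0+1,\dots,i-2$ into $\lceil L\rceil$ groups of $2m$. For Poisson input, all groups contain a deficient cycle with probability at most $(2mK^{-0.92})^L$. This is negligible, and by \eqref{poi} it is so for the network. Hence Step 2 applies.

By \eqref{count}, outside a negligible event, a spike in cycle $i$ needs a deficient cycle in its history. Two spikes, in cycles $i$ and $k$, need two distinct deficient cycles in the union of the histories. These events have probabilities $O(n_0K^{-0.92})$ and $O(n_0^2K^{-1.84})$, which proves \eqref{pair}.

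Finally, replace the network neuron and the surrogate by their references. A spike of the reference implies the decreasing event that its history has a deficient cycle or a core with too few pulses. By \eqref{poi}, the two mean counts differ by $O(K^{-3/2})$.
\end{proof}

\paragraph{The leading edge of the next burst.}

From now on we study the surrogate, using \eqref{cmf} only up to the horizon and up to an error $O(K^{-1/2})$. Take any sequence $K\to\infty$, with indices $j=j(K)\ge-1$ such that bursts $0,\dots,j$ are regular. We pass to subsequences freely, and constants may depend on the subsequence.

\begin{lemma}\label{edge}
Put $\theta=\theta_{j+1}$. There are times $\tau<b_{j+1}$, with $b_{j+1}$ placed as in (R1), and a continuous function $f>0$, with the following properties. The $\Lambda$-mass between $b_j+t_3$ (time $0$ if $j=-1$) and $\tau$ is at most $3L^{0.9}$. With time measured from $b_{j+1}$, one has $\theta\tau\to-\infty$ and $\theta|\tau|\le\ell^2$. On $(\tau,\ell/\theta]$, $K$ times the law of $a(\tau)$ is a sum $\mu+\mu'$ of positive measures, where $\|\mu'\|\le L^{0.9}$ and, for each fixed $Z$,
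\begin{align}
\mu(\tau,x]&\le C\theta e^{c\theta x}&&(x\le0),\label{e1}\\
\mu(J)&\le C_Z\theta^2(|J|+\eta)&&(J\subset(\tau,Z/\theta]),\label{e2}\\
\mu(J)&=(1+o(1))\,\theta\textstyle\int_{\theta J}f&&(\theta J\subset[-Z,Z],\ |J|\ge\eta),\label{e3}
\end{align}
uniformly over intervals $J$. If $j\ge0$ and burst $j$ satisfies (R2) with $\delta\to0$, then $f(z)=e^z$ and $b_{j+1}-b_j=T+(1+o(1))y$.
\end{lemma}

\begin{proof}
For $j=-1$, define $b_0$ by $K\PP(a(0)\le b_0)=\theta_0$. Since $a=1/V+O(V^{-3})$, we have $b_0\sim\gamma/L$. For $|z|\le\ell^2$, $K$ times the density of $a(0)$ at $b_0+z/\theta_0$ is $(1+o(1))\theta_0^2e^z$. Take $\tau=b_0-10\ell/\theta_0$. A pulse arrives before $\tau$ with probability $O(L^{-8})$. Let $\mu'$ be the contribution of this event. All claims follow.

Let now $j\ge0$, and measure time from $b_j$.

\emph{Step 1: location.} Let $S$ be the first spike after $t_1$. Let $\tau$ be the first time at which $K\PP(\Fr,S\le\tau)=1$, or $T+1.01y$ if that is earlier. Put $A=S$ if $S\le\tau$ and $A=a(\tau)$ otherwise, and define
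\[
F(x)=K\PP(\Fr,\ A\le x).
\]
The function $F$ is continuous, and adding pulses after $t_1$ can only increase $A$. Only fresh neurons and strays can fire in $(t_3,\tau]$, the former at most once and the latter at most twice. Hence $\Lambda(t_3,\tau]\le3L^{0.9}$. We claim that
\begin{equation}\label{ldF}
|L^{-1}\log F(T+zy)-(1-1/z)|\le0.002\qquad(0.6\le z\le2).
\end{equation}
The upper bound follows from \eqref{ld}. For the lower bound, intersect $\Fr$ with three independent events. The first is $\Sigma\le z'L$, with $z'<z$ close to $z$. The second is the absence of pulses in $(r\ell,\tau]$, an interval of mass $o(L)$. The third is that $\sum s_k^2$ over $(t_1,r/\sqrt\ell]$ is at most twice its mean, which is $o(y)$. Together they imply $A\le T+zy$.

By \eqref{ldF}, $F(\tau)=1$. The first time $b=b_{j+1}$ with $F(b)=\Theta$ satisfies $T+0.99y<\tau<b<T+1.01y$. We take $\mu=dF$. The remainder $\mu'$ comes from strays, so $\|\mu'\|\le L^{0.9}$.

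\emph{Step 2: the effect of one pulse.} For a large constant $C$, the following hold with probability $1-O(K^{-10})$:
\begin{itemize}
\item each dyadic interval $(t,2t]$ between $t_1$ and $r$ contains at most $C/(t\ell)$ pulses;
\item the interval $(r,\tau]$ contains at most $CL$ pulses;
\item $\sup_{t_1\le t\le r}|\int_t^rs\,d(\xi-\Lambda)|\le C/\ell$.
\end{itemize}
The first two follow from Chernoff's bound. The third follows from Bernstein's maximal inequality, since the jumps are at most $r$ and the variance is $O(r/\ell)$.

Assume these, together with $\Fr$ and $A\le T+3y$. Let $M$ be fixed. We claim that an extra pulse at $t\in[L^{-1.8},2Mr]$ raises $A$ by
\begin{equation}\label{ins}
t^2\chi(t)(1+O(1/\ell)),\qquad \chi(t)=\exp\Big(-2\int_{\min(t,r)}^rs\,d\Lambda\Big)\in[c,1].
\end{equation}
For $L^{-1.8}\le s\le r$ we have $|Y(s)|\le t_1+C\sum_{t_1<s_k\le s}s_k^2\le Cs/\ell$. For $r\le s\le2Mr$ we have $|Y(s)|\le4y\le Cs/\ell$. So the ages are $s(1+O(1/\ell))$, and the immediate jump is $t^2(1+O(1/\ell))$.

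By \eqref{kick}, the pulses in $(t,r]$ multiply this displacement by $\chi(t)(1+O(1/\ell))$; here we use $\sum_{t_1<s_k\le r}s_k=O(1)$. The later pulses that act on $A$ satisfy $\sum d_k^2\le Cy$. Therefore $\sum d_k\le C\sqrt{Ly}=O(1/\ell)$, and they contribute a factor $1+O(1/\ell)$. By continuity these bounds hold for all intermediate trajectories, which proves \eqref{ins}.

We combine \eqref{ins} with Mecke's formula \cite{lp}. Let $N_W$ count the pulses in an interval $W\subset(t_1,\tau]$. Let $\xi_i$ be $\xi$ plus $i$ independent points drawn from $\Lambda$ normalized on $W$. For every $\Phi\ge0$,
\begin{equation}\label{mecke}
\langle\Phi(\xi_i)\rangle=\Lambda(W)^{-i}\,\langle(N_W)_i\,\Phi(\xi)\rangle .
\end{equation}

\emph{Step 3: the scale $1/\Theta$.} Use \eqref{mecke} with $i=1$ and $\Phi=\mathbf 1(\Fr,A\le x)$, where $x\le T+2y$. For $W=(Mr,2Mr]$ we have $\Lambda(W)\ge L/(4M)$, while $N_W\le3L/M^2$ whenever $\Phi=1$. For $W=(\rho r,2\rho r]$ with $\rho$ small and fixed, $N_W\ge\Lambda(W)/2$ with probability $1-O(K^{-10})$. With $M=24$, these two choices give
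\begin{equation}\label{doub}
F(x-C/\Theta)\le\tfrac12F(x)+K^{-8},\qquad F(x)\le2F(x-c/\Theta)+K^{-8}.
\end{equation}
This proves \eqref{e1} and the claims on $\tau$. It also shows that $G_K(z)=F(b+z/\Theta)/\Theta$ is bounded above and away from zero on bounded sets.

\emph{Step 4: smaller scales.} For an interval $J$ put $D(J)=F(J)/(\Theta^2|J|)$, where $F(J)$ is the increment of $F$. This is a difference quotient of $G_K$. Let $J=(x,x+\lambda/\Theta]$ with $\eta\Theta\le\lambda\le\lambda_0$, where $\lambda_0$ is a small constant. Put
\[
\lambda'=\lambda^{19/20},\qquad \varepsilon=\lambda^{1/20}+1/\ell,\qquad t=\lambda^{21/40}r\ge L^{-1.8}.
\]
By pigeonholing, some $W\subset(t,2t]$ of length $\lambda^{1/20}t$ has $\Lambda(W)\ge cL\lambda^{-19/40}$. By \eqref{ins}, each pulse added in $W$ raises $A$ by $\sigma(1+O(\varepsilon))$, with a deterministic $\sigma\asymp\lambda^{21/20}/\Theta$.

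Add $k=\lceil\lambda'/(\Theta\sigma)\rceil\asymp\lambda^{-1/10}$ pulses in succession, and call the resulting values $A_1,\dots,A_k$. The conditions of Step 2 persist with $2C$ in place of $C$. With probability $1-O(K^{-10})$ we have $N_W/\Lambda(W)=1+O(\lambda^{19/80})$, and $k\lambda^{19/80}=O(\varepsilon)$. Apply \eqref{mecke} with $\Phi$ restricted to such counts. For $i\le k$ it gives
\[
K\PP(\Fr,A_i\in J)=(1+O(\varepsilon))F(J)+O(K^{-9}).
\]

Define
\[
J^-=(x-(1-C\varepsilon)\lambda'/\Theta,\ x],\qquad J^+=(x-(1+C\varepsilon)\lambda'/\Theta,\ x+\lambda/\Theta].
\]
The number of $i$ with $A_i\in J$ is at most $(1+C\varepsilon)|J|/\sigma$, and is zero unless $A\in J^+$. It is at least $(1-C\varepsilon)|J|/\sigma$ if $A\in J^-$. Summing over $i$, we find
\begin{equation}\label{chain}
(1-C\varepsilon)D(J^-)-K^{-1}\le D(J)\le(1+C\varepsilon)D(J^+)+K^{-1}.
\end{equation}

The iteration $\lambda\mapsto\lambda'$ reaches $\lambda_0$ in $O(\log\ell)$ steps. The values of $\varepsilon$ used to reach an iterate $\bar\lambda$ sum to $O(\bar\lambda^{1/20})+o(1)$. Iterating the upper bound in \eqref{chain} therefore proves \eqref{e2}.

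Once $D$ is bounded, both $J^\pm$ can be replaced by $(x-\lambda'/\Theta,x]$ at an additive cost $O(\varepsilon)$. For bounded $z=\Theta(x-b)$ and any iterate $\bar\lambda\le\lambda_0$ of $\lambda$, we obtain
\[
\Big|D(J)-\frac{G_K(z)-G_K(z-\bar\lambda)}{\bar\lambda}\Big|\le C\bar\lambda^{1/20}+o(1).
\]
Along a subsequence, $G_K$ converges locally uniformly to a locally Lipschitz $G$. Pass to the limit, and let $\lambda\to0$ with $\bar\lambda$ fixed. Then $G'$ is almost everywhere within $C\bar\lambda^{1/20}$ of a continuous difference quotient, for every small $\bar\lambda$. So $G$ has a continuous derivative $f$, and the same estimate gives $D(J)=|\Theta J|^{-1}\int_{\Theta(J-b)}f+o(1)$.

Suppose that $f(z)=0$. Iterate the lower bound in \eqref{chain}, starting from an interval of length $\eta$ at $z$. The successive intervals are adjacent, so $f=0$ on $[z-\lambda_0/2,z]$. Repeating the argument gives $G(z)=G(-\infty)=0$, contrary to \eqref{doub}. Thus $f>0$, and \eqref{e3} follows.

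\emph{Step 5: the exact shape.} Suppose that (R2) holds with $\delta\to0$. The error in \eqref{ldF} is then $o(1)$, so $b=T+(1+o(1))y$. The event $B=\{\Fr,\ A\le b+z/\Theta\}$ has probability $K^{-1+o(1)}$ and implies $\Sigma\le(1+o(1))L$.

Let $W=(\alpha r,\alpha'r]$ and $m_W=\int_\alpha^{\alpha'}e^{-s^2}\varpi(ds)$. For real $\beta$,
\[
\log\langle e^{-\Sigma+\beta N_W}\rangle=L\,[-2+(e^\beta-1)m_W+o(1)].
\]
Chernoff's bound with small $|\beta|$ gives $\PP(B,\ |N_W/L-m_W|>\varepsilon)\le K^{-1-c(\varepsilon)}$. Hence $\langle N_W\mid B\rangle/L\to m_W$. Now \eqref{ins} and \eqref{mecke} yield
\[
\int_\alpha^{\alpha'}G(z-s^2)\,\varpi(ds)=G(z)\int_\alpha^{\alpha'}e^{-s^2}\,\varpi(ds)\qquad(0<\alpha<\alpha').
\]
Since $G$ is continuous and $G(0)=1$, we conclude that $G(z)=e^z$.
\end{proof}

\paragraph{The burst and its tail.}

\begin{lemma}\label{burst}
Along a subsequence, burst $j+1$ is regular. For every fixed $\delta$, the ratio in (R2) is $1+o(1)$. If $f(z)=e^z$, then $\Lambda(\tau,b_{j+1}+s/\theta]/\theta\to U(s)$ for every real $s$.
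\end{lemma}

\begin{proof}
Measure time from $b_{j+1}$. On $[\tau,t_3]$, let $\psi$ and $\bp$ solve
\[
\psi''=(\xi-E)\psi,\qquad \bp''=\Lambda\bp,
\]
with value $1$ and slope $0$ at $\tau$. Put $X(t)=\tau+\int_\tau^t\psi^{-2}$, and define $\bar X$ likewise from $\bp$. Comparison with the free equation gives $\psi(t)\ge\cos(\sqrt E(t-\tau))$, and $\psi(t)\ge\psi(s)/2$ for $s\le t$. With $x=\tau+1/V(\tau)$, reduction of order gives
\begin{equation}\label{rep}
V(t)=-\frac{\psi'}{\psi}+\frac1{\psi^2\,(x-X(t))}.
\end{equation}
So the neuron fires when $X(t)=x$.

For $\tau<x\le\ell/\theta$ we have $x=a(\tau)+O(L^{-5})$. Replacing $E$ by $I$ multiplies $\psi$ by $1+O(1/K)$. Both changes are far below $\eta$. At the cost of moving endpoints by $\eta$, we may thus treat $x$ as independent of $X$, with law $(\mu+\mu')/K$ in this range.

\emph{Step 1: the burst occurs.} A spike in $(\tau,t]$ requires $a(\tau)\le t$. By \eqref{e1}, $\Lambda(\tau,t]\le C\theta e^{c\theta t}+2L^{0.9}$ for $t\le0$. Hence
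\begin{equation}\label{foot}
\theta^{k-1}\int_\tau^{-M/\theta}|t|^k\,d\Lambda\le Ce^{-cM}+o(1)\qquad(k=0,1,2;\ M\ge0).
\end{equation}
Since $\bp(t)\le\exp\int_\tau^t(t-s)\,d\Lambda$, we get $\bp(0)\le C$ and $\bar X(0)\ge-C/\theta$.

We have $\langle\psi\rangle\le\bp$, so Jensen's inequality gives $\langle X(0)\rangle\ge-C/\theta$. Also $X(0)\le o(1/\theta)$ always. Therefore $X(0)\ge-C'/\theta$ with probability at least $1/2$, and \eqref{e3} gives $\Lambda(\tau,0]\ge c\theta$. By \eqref{foot}, $\Lambda[-M_0/\theta,0]\ge c\theta$ for some fixed $M_0$. This proves (R1), and the horizon moves to $T/2$.

Outside a negligible event, which we discard, $[-M_0/\theta,0]$ contains at least $c\theta$ pulses. Then $\psi'\ge c\theta$ and $\psi\ge c(1+\theta t)$ on $[0,t_3]$. The same bounds hold for $\bp$. In particular $X(t_3)\le Z/\theta$ for a fixed $Z$. For $\tau\le t<t'\le t_3$ it follows that
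\begin{equation}\label{master}
\Lambda(t,t']=\langle\mu(X(t),X(t')]\rangle+O(L^{0.61})+\vartheta,\qquad0\le\vartheta\le L^{0.9}.
\end{equation}
By \eqref{e2}, for $t\ge0$,
\begin{equation}\label{up}
\Lambda(t,t']\le C\theta^2\int_t^{t'}(1+\theta s)^{-2}ds+2L^{0.9}.
\end{equation}
This gives (R3).

\emph{Step 2: $\psi$ is close to $\bp$.} By variation of constants, $R=\psi/\bp$ satisfies
\[
R(t)=1+\int_\tau^t\kappa(t,s)R(s)\,[d(\xi-\Lambda)(s)-E\,ds],\qquad \kappa(t,s)=\bp(s)^2\int_s^t\bp^{-2}.
\]
Convexity of $\bp$ gives $\kappa\le|s|+C/\theta$. By \eqref{foot} and \eqref{up}, $\int\kappa^2d\Lambda\le C(t_3+L^{0.9}t_3^2)\le CL^{-0.7}$. Kunita's inequality \cite{applebaum} states that, for predictable $h$ and $k\ge2$,
\[
\Big\langle\Big|\int h\,d(\xi-\Lambda)\Big|^k\Big\rangle\le C_k\Big\langle\Big(\int h^2d\Lambda\Big)^{k/2}+\int|h|^kd\Lambda\Big\rangle .
\]
It gives $\|R(t)-1\|_k\le C_kL^{-0.35}\sup_s\|R(s)\|_k$. The supremum is finite, because Poisson counts have exponential moments. So $\|R(t)-1\|_k\le C_kL^{-0.35}$ for every $k$. Since $\psi\ge1/2$,
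\begin{equation}\label{conc}
\|\psi(t)^{-2}-\bp(t)^{-2}\|_k\le C_kL^{-0.35}\,\bp(t)^{-2}+L^{-20}.
\end{equation}
Consequently $\sup_t\theta|X-\bar X|=o(1)$ with probability $1-O(L^{-10})$.

\emph{Step 3: the waveform.} Suppose that $f(z)=e^z$. Along a subsequence, $\bp(s/\theta)\to\Psi(s)$ and $\theta\bar X(s/\theta)\to z(s)$ locally uniformly. By \eqref{master}, $\Lambda(\tau,s/\theta]/\theta\to e^{z(s)}$. Hence $z'=\Psi^{-2}$ and $\Psi''=\Psi\,(e^z)'$. By \eqref{foot}, $\Psi\to1$, $\Psi'\to0$ and $z-s\to0$ as $s\to-\infty$.

With $U=e^z$ and $q=1/\Psi$ we get $U\,dq/dU=-\Psi'$, and then \eqref{ode}. The solution is unique, because $q$ solves the Volterra equation $q(U)=1-\int_0^U\log(U/v)\,q(v)^{-1}dv$. As $s\to\infty$, $\Psi\to\infty$ while $z$ stays bounded. So $U(\infty)=c_*<\infty$.

\emph{Step 4: the tail.} Now let $f$ be arbitrary. Put $z_*=\lim\theta\bar X(t_3)$ and $h=\theta^2f(z_*)$. Fix a small $\varepsilon>0$, and then a large $M$. For $t\ge M/\theta$, the value $\theta\bar X(t)$ is within $C/M+o(1)$ of $z_*$. By \eqref{e3}, \eqref{master} and \eqref{conc},
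\begin{equation}\label{loc}
\Lambda(t,t']=(1+O(\varepsilon))\,h\int_t^{t'}\bp^{-2}+O(L^{0.9}).
\end{equation}

Let $M/\theta\le t\le Ct_2$. Convexity and \eqref{up} give
\[
\frac1{2t}\le\frac{\bp'}{\bp}\le\frac2t+\Lambda(t/2,t]\le\frac Ct,\qquad t\,\Lambda(t,(1+\varepsilon)t]=O(\varepsilon).
\]
So $\bp$ and $\bp'$ change by factors $1+O(\varepsilon)$ over the step $(t,(1+\varepsilon)t]$. By \eqref{loc}, the increment of $\bp'^2$ over this step is $(2+O(\varepsilon))h$ times that of $\log\bp$, plus $O(L^{0.9}t\,\bp'^2)$. Sum over the steps and use $L^{0.9}t_2\to0$. This gives
\[
(1+o(1))\,\bp'(t)^2=(2+O(\varepsilon))\,h\log\bp(t)+O_M(\theta^2).
\]
Since $\varepsilon$ is arbitrary and $\bp\asymp t\bp'$, we obtain
\[
\bp'(t)^2\sim2h\log(\theta t),\qquad \bp(t)^2\sim2h\,t^2\log(\theta t)\qquad(\theta t\to\infty,\ t\le Ct_2).
\]
When this is inserted in \eqref{loc}, the factor $h$ cancels. The result is \eqref{tail} with relative error $o(1)$, since $L^{0.9}=o(1/(t_2\ell))$.

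\emph{Step 5: fresh neurons and strays.} The neuron with $V(\tau)=0$ has potential $-1/u_0$, where $u_0=\psi/\psi'$. We have $u_0(0)=o(t_1)$, so $u_0(t_1)\le(1+o(1))t_1$ and this neuron is fresh. At time $t_1$, the last term of \eqref{rep} is negative if $x<X(t_1)$, and is $o(1/t_1)$ if $x>(Z+1)/\theta$. In both cases the surrogate is fresh. Hence $K\PP(\Fr^c)\le C\theta$. In counting strays we may therefore ignore input events of probability $O(L^{-10})$.

Put $Y_0=t_3-u_0(t_3)$, which is the offset of the neuron with $V(\tau)=0$ up to $O(t_3^3)$. Put $w=\theta^2t_3^2/\bp(t_3)^2\le C$. By (R2) and \eqref{ld} with $z=12$, we may assume that $Y_0\ge10y$.

If $w\ge L^{-0.15}$, then \eqref{master} and \eqref{conc} give $\Lambda(t_3/2,t_3]\ge cw/t_3$. We may assume that this interval contains at least half that many pulses. Each adds at least $t_3^2/20$ to the offset, unless the offset already exceeds $t_3/4$. So in this case $Y_0\ge cwt_3$ as well.

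A stray has $V(t_3)\ge-1/(t_3-5y)$. By \eqref{rep}, in both cases,
\begin{equation}\label{stray}
0<x-X(t_3)\le\frac{2t_3^2}{\psi(t_3)^2\,Y_0}\le\frac{3w}{\theta^2Y_0}\le\frac{L^{0.86}}{\theta^2}.
\end{equation}
By \eqref{e2}, the measure $\mu$ contributes $O(L^{0.86})$ to $K\PP(\text{stray})$.

To treat $\mu'$, we show that \eqref{stray} has probability $o(1)$, uniformly in $x$. Condition on the pulses outside $[-M_0/\theta,0]$. Represent those inside as the first $n$ terms of an independent sequence of positions, and condition on that sequence too. The count $n$ is Poisson with mean at least $c\theta$, so each of its values has probability $O(1/L)$.

A further pulse at $s\le0$ lowers $X(t_3)$ by
\[
\frac{\psi(s)^2B^2}{1+\psi(s)^2B},\qquad B=\int_s^{t_3}\psi^{-2}.
\]
This is at least $c/\theta^2$ as long as $\psi(1/\theta)\le C$. That condition holds for an initial range of $n$, and it has probability $1-o(1)$ by Step 2. Within this range, \eqref{stray} holds for $O(L^{0.86})$ values of $n$. So $\mu'$ contributes $o(L^{0.9})$, and (R4) follows.
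\end{proof}

\paragraph{Proof of the theorem.}

Define the times $b_j$ recursively as in Lemma \ref{edge}. Suppose that, for arbitrarily large $K$, some first burst $j+1$ fails to be regular. Lemmas \ref{comp}--\ref{burst} show that it is regular along a subsequence, which is a contradiction. So all bursts are regular for $K\ge K_0$.

Apply Lemma \ref{burst} again, to arbitrary sequences $j(K)$. It shows that (R2) holds with $\delta\to0$, uniformly in $j\ge0$. The last assertions of Lemmas \ref{edge} and \ref{burst} now give (i), and give (ii) for bounded $\Theta t$. By \eqref{foot}, \eqref{up} and Lemma \ref{edge}, the mass at $|t|>M/\Theta$ is $O(\Theta/M)+o(\Theta)$. This completes (ii). Statement (iii) is Lemma \ref{comp}. For smaller $\Delta$, the same argument runs as long as that lemma applies.

For (iv), let $\pi_j(E)\le K^{-0.9}$ be the probability, given $E$, that the Poisson-driven reference fires in cycle $j$. By \eqref{poi} and Step 2 of Lemma \ref{comp}, the network neuron fires in cycle $j$ with probability $\langle\pi_j\rangle+O(K^{-3/2})$. If $|j-k|>n_0$, the two histories are disjoint, so it fires in both cycles with probability $\langle\pi_j\pi_k\rangle+O(K^{-2.4})$.

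Let $\mathcal N$ be the count over $n\le K$ consecutive cycles. By (ii), $\langle\mathcal N\rangle\asymp n\Theta/K$. By \eqref{pair}, $\sum_j\langle\pi_j\rangle=(1+O(K^{-1/2}))\langle\mathcal N\rangle$. Therefore
\[
\langle\mathcal N(\mathcal N-1)\rangle\ge\Big\langle\Big(\sum_j\pi_j\Big)^2\Big\rangle-3n_0K^{-0.9}\sum_j\langle\pi_j\rangle-Cn^2K^{-2.4}\ge\langle\mathcal N\rangle^2-o(\langle\mathcal N\rangle).
\]
This is (iv). \qed

\paragraph{Conclusions.}

At large in-degree, the size and shape of the bursts depend neither on the drive nor on the pulse amplitude. The drive sets the period and the amplitude sets the width of a burst. The constant $16/\pi$ comes from the Poissonian large deviations of $O(\log K)$ tail pulses, so the discreteness of the synaptic events enters at leading order.

The oscillation also changes the order of the mean rate, which by the theorem is
\[
\bar\nu=\Big(\frac{16c_*}{\pi^2}+o(1)\Big)\sqrt I\,\frac{(\log K\log\log K)^2}{K}.
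\]
For comparison, consider a stationary solution of the CMF with $\Delta=0$. An interval of length $T/4$ with at least $IT/(2g)$ pulses preserves the condition $V\le0$ without a spike. The argument for \eqref{count} then gives $\nu\le Ce^{-cK\nu}$, so $\nu=O(\log K/K)$. The rhythm therefore raises the activity by an unbounded factor.

The result has three limits. First, $K_0$ is not explicit and the expansion involves $\log\log K$, so the theorem says nothing about the small in-degrees simulated in \cite{gdt}. Second, we keep $I$ and $g$ fixed. In the balanced variables $I=i_0\sqrt K$ and $g=g_0/\sqrt K$ of \cite{gdt}, we follow the curves $i_0/g_0^2\propto K^{-3/2}$, not the lines of constant $i_0/g_0^2$. Third, for exactly identical neurons the statement about the network covers only $K^{1/400}$ bursts. Extending it to all times would require a substitute for \eqref{weg}, which we have not found.

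\end{document}
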